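# EXACT UNIFORM ERROR AND MINIMAX CONSTANTS FOR KERNEL ESTIMATORS OF THE RADON-NIKODYM DERIVATIVE ON THE LINE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $F$ be a continuous distribution function, let $h=dG/dF$, and let i.i.d. samples of sizes $n$ and $m$ be drawn from $F$ and $G$. Put $N=\min(n,m)$. Gijbels and Mielniczuk (1995) bounded the order of the uniform error of the grade estimate of $h$ outside a boundary zone. For independent samples we find the leading term of this error, almost surely and uniformly in the bandwidth $b$. For arbitrarily dependent samples we find its largest possible value. We assume a twice continuously differentiable grade density, a compactly supported kernel of bounded variation with zero first moment, $Nb/\log N\to\infty$ and $\log(1/b)/\log\log N\to\infty$. For grade densities in a known Hölder ball of any order $\beta>0$, a boundary-corrected grade estimate is shown to attain the exact asymptotic minimax constant in the supremum norm, with or without independence. The two constants differ by a factor of up to $2^{\beta/(2\beta+1)}$. Finally, the plug-in estimator of the Gini separation measure attains the parametric rate under smoothness, piecewise monotonicity and a margin condition. With polynomial bandwidths it misses that rate for independent samples from $F=G$.

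*Key words and phrases:* Coupling, density ratio, exact minimax constant, Gini separation measure, grade density, law of the logarithm, optimal recovery, uniformity in bandwidth.

## 1. Introduction

Throughout, $F$ and $G$ are distribution functions on $\mathbb R$, $F$ is continuous, and $G$ is absolutely continuous with respect to $F$. Let $X_1,X_2,\dots$ be i.i.d. with law $F$ and $Y_1,Y_2,\dots$ i.i.d. with law $G$. We estimate $h=dG/dF$ from $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, where $m=m(n)\to\infty$. Put $N=\min(n,m)$.

**Definition 1.1.** The *grade density* $g$ is the density of $F(Y_1)$ on $[0,1]$. In *model* ind the two sequences are independent. In *model* dep their joint law is arbitrary, subject to each sequence being i.i.d. A *kernel* is a function $K$ of finite total variation $\operatorname{Var}(K)$ which vanishes outside some interval $[-A,A]$ and has $\int K=1$. It may be discontinuous and may change sign.

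We assume that $g$ is continuous on $[0,1]$, write $G_0=\max g\ge1$, and use the version $h=g\circ F$ (Gijbels and Mielniczuk (1995), formula (1.1)). Let $F_n$ be the empirical distribution function of the $X_i$, and let $K_b(u)=K(u/b)/b$. The grade estimate of Ćwik and Mielniczuk (1989) is

$$\hat h_b(x)=\frac1m\sum_{j=1}^mK_b\big(F_n(x)-F_n(Y_j)\big).\tag{1.1}$$

The main theorem of Gijbels and Mielniczuk (1995) states that, in model dep and outside a boundary zone,

$$\sup|\hat h_b-h|=O\big((\log m/(mb))^{1/2}+b^2\big)\quad\text{a.s.}\tag{1.2}$$

It requires a bounded $g''$, a symmetric kernel with three bounded derivatives, $m=O(n)$, $b\to0$ and $mb^2/\log m\to\infty$. For the uniform kernel they obtained the exponent $1/4$ in place of $1/2$.

Pointwise limit theory for grade estimates was developed by Ćwik and Mielniczuk (1989) and Handcock and Janssen (2002). The closest recent work is that of Holzmann and Meister (2026). For independent samples in $\mathbb R^d$ and a $\beta$-Hölder ratio, they obtain the uniform rate $(\log N/N)^{\beta/(2\beta+d)}$ for a local polynomial estimator, without identifying the constant. Exact constants are known for a single sample. See Stute (1982), Deheuvels and Mason (1992) and Varron (2008) for almost sure laws, and Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999) for minimax risks. We know of no such results for the estimation of $h$.

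We obtain exact results of both kinds. They are governed by the two noise levels

$$\sigma_{\rm ind}(y)=\Big(\frac ym+\frac{y^2}n\Big)^{1/2},\qquad \sigma_{\rm dep}(y)=\Big(\frac ym\Big)^{1/2}+\frac y{n^{1/2}},$$

of which the first is familiar from the pointwise theory.

Theorem 2.1 extends (1.2), with $N$ in place of $m$, to all kernels with zero first moment, all ratios $m/n$, and all $b\to0$ with $Nb/\log N\to\infty$. If $g''$ is continuous and $\log(1/b)/\log\log N\to\infty$, it replaces the order bound by the exact leading term in model ind and by the exact worst case in model dep. Theorem 2.2 shows that, over a known Hölder ball of grade densities, no estimator improves asymptotically on a suitably tuned grade estimate, even by a constant factor. This holds in each of the two models.

Several tools are borrowed. Blocking and Poissonization are used as in Deheuvels and Mason (1992). The hypercube of alternatives is Korostelev's, and the optimal recovery kernel is Donoho's. A separate boundary estimate and a data-driven bandwidth were used for sharp estimation by Gaïffas (2005). To these we add a pathwise linearization of (1.1) that needs no derivative of $K$, couplings that align the rare fluctuations of the two samples, and alternatives that divide one perturbation between $F$ and $G$.

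Section 2 contains the main results. Section 3 treats a question on the Gini separation measure left open by Gijbels and Mielniczuk. The longer proofs are in the Appendix.

## 2. The Main Result

Put $U_i=F(X_i)$ and $V_j=F(Y_j)$. Their distribution functions are $\Gamma$ (uniform) and $H$, with empirical versions $\Gamma_n$ and $H_m$. The same letters denote the corresponding measures. Almost surely the $U_i$ are distinct and $X_i=F^{-1}(U_i)$, so that $F_n=\Gamma_n\circ F$.

Write $\|\cdot\|$ for the $L^2$ norm and $w_g$ for the modulus of continuity of $g$. The symbol $\bullet$ stands for either ind or dep. Define

$$\ell(b)=\log\frac1b+\log\log N,\qquad r(b)=\Big(\frac{\ell(b)}{Nb}\Big)^{1/2},\qquad \tau_\bullet(y,b)=\sigma_\bullet(y)\|K\|\Big(\frac{2\ell(b)}b\Big)^{1/2}.$$

For bounded $y,y'$ we have $|\tau_\bullet(y,b)-\tau_\bullet(y',b)|\le C|y-y'|^{1/2}r(b)$. For $\Lambda\ge2$ let

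$$B_1(\Lambda)=[\Lambda\log N/N,\ 1/\Lambda],\qquad B_2(\Lambda)=[\Lambda\log N/N,\ (\log N)^{-\Lambda}].$$

On these ranges $r(b)\le\Lambda^{-1/2}$.

A statement holds *eventually* if the probability that it holds for all $n\ge n_0$ tends to one as $n_0\to\infty$. It holds *eventually, uniformly* if this convergence, and the constants involved, are uniform over all laws in the model for which $g$ lies in a given compact subset of $C[0,1]$.

Our starting point is the following bound.

**Lemma 2.1** (Einmahl and Mason (2005)). *There is a constant $C$ such that, almost surely for all large $k$,*

$$|\Gamma_k(I)-\Gamma(I)|\le C\big(\delta\{\log(1/\delta)+\log\log k\}/k\big)^{1/2}$$

*for all $\delta\in[\log k/k,1]$ and all intervals $I$ of length at most $\delta$.*

For half-open intervals of length exactly $\delta$, this is their Theorem 1 with the uniform kernel. The stated form follows because the bound increases in $\delta$ and is at least $C\log k/k$. An interval shorter than $\log k/k$ lies in one of that length, and endpoints contribute at most $2/k$.

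Let $\omega(\delta)$ be the supremum of $|(\Gamma_n-\Gamma)(I)|$ and $|(H_m-H)(I)|$ over all intervals of length at most $\delta$. Single points count as intervals, so $\omega(\delta)\ge1/n$. The variables $H(V_j)$ are uniform, $H$ stretches lengths by at most $G_0$, and the bound in Lemma 2.1 decreases in $k$. Hence, eventually, uniformly,

$$\omega(\delta)\le C\delta\,r(\delta)\qquad(\log N/N\le\delta\le1).\tag{2.1}$$

For fixed $\eta>0$ and large $N$ we have $\ell(\eta b)\le2\ell(b)$. Therefore, with $C$ independent of $\eta$,

$$\omega(\eta b)\le C\eta^{1/2}\,b\,r(b)\qquad(b\le1,\ \ \log N/N\le\eta b\le1).\tag{2.2}$$

We compare $\hat h_b(x)$ with $\bar h_b(x)+Z(F(x),b)$, where

$$\bar h_b(x)=\int K_b(F(x)-v)\,dH(v),$$

$$Z(t,b)=\int K_b(t-v)\,d(H_m-H)(v)-g(t)\int K_b(t-u)\,d(\Gamma_n-\Gamma)(u).$$

Suppose that $K$ vanishes outside $[A_1,A_2]\subset[-A,A]$. Call $x$ *admissible* if $F(x)-sb$ and $F_n(x)-sb$ lie in $[0,1]$ for all $s\in[A_1,A_2]$.

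**Lemma 2.2.** *Consider model* dep *and put $d=2\omega(2Ab)$. Almost surely, whenever $d<Ab$ and $x$ is admissible,*

$$|\hat h_b(x)-\bar h_b(x)-Z(F(x),b)|\le\frac{\operatorname{Var}(K)}b\{3G_0\,\omega(d)+d\,w_g(2Ab)\}.\tag{2.3}$$

*For each $\varepsilon>0$ there is $\Lambda$ such that, eventually, uniformly, the left side is at most $\varepsilon r(b)$ for all $b\in B_1(\Lambda)$ and all admissible $x$.*

The next two lemmas give matching bounds for $Z$.

**Lemma 2.3.** *In model $\bullet$, for each $\varepsilon>0$ there is $\Lambda$ such that, eventually, uniformly:*

(a) *$|Z(t,b)|\le\tau_\bullet(g(t),b)+\varepsilon r(b)$ for all $t\in[0,1]$ and $b\in B_1(\Lambda)$;*

(b) *$|Z(t,b)|\le\varepsilon r(b)$ for all $b\in B_2(\Lambda)$ and all $t\in[0,1]$ with $\min(t,1-t)\le(A+2)b$.*

**Lemma 2.4.** *Let $I\subset(0,1)$ be a closed interval of positive length. Let $y=\min_Ig$, $\varsigma=\pm1$ and $\varepsilon>0$. Denote by $E_\bullet(b)$ the event*

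$$\sup_{t\in I}\varsigma Z(t,b)\ge\tau_\bullet(y,b)-\varepsilon r(b).$$

(a) *In model* ind *there is $\Lambda$ such that eventually $E_{\rm ind}(b)$ occurs for all $b\in B_2(\Lambda)$.*

(b) *If $Nb_n/\log N\to\infty$ and $\log(1/b_n)/\log\log N\to\infty$, there are joint laws $Q_n$ in model* dep *with $Q_n(E_{\rm dep}(b_n))\to1$.*

These three lemmas are proved in the Appendix. Fix $a>0$. As in Gijbels and Mielniczuk (1995), we consider

$$\mathcal X(b)=\{x:(A+a)b\le F_n(x)\le1-(A+a)b\},\qquad\Delta(b)=\sup_{x\in\mathcal X(b)}|\hat h_b(x)-h(x)|.$$

**Theorem 2.1.** *Let $g$ be continuous on $[0,1]$ and let $K$ be a kernel. Let $b_n'\le b_n''$ satisfy $Nb_n'/\log N\to\infty$ and $b_n''\to0$. All order symbols below hold almost surely and uniformly in $b\in[b_n',b_n'']$.*

(a) *In model $\bullet$, uniformly in $x\in\mathcal X(b)$,*

$$|\hat h_b(x)-\bar h_b(x)|\le\tau_\bullet(h(x),b)+o(r(b)).$$

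*If $g''$ is bounded and $\int uK(u)\,du=0$, then $\Delta(b)=O(r(b)+b^2)$.*

*For* (b) *and* (c) *assume in addition that $g\in C^2[0,1]$, $\int uK(u)\,du=0$ and $\log(1/b_n'')/\log\log N\to\infty$. Put $\kappa=\int u^2K(u)\,du$ and*

$$e_\bullet(b)=\max_{0\le t\le1}\Big\{\tfrac12b^2|\kappa g''(t)|+\tau_\bullet(g(t),b)\Big\}.$$

(b) *In model* ind,

$$\Delta(b)=e_{\rm ind}(b)+o(r(b)+b^2).$$

(c) *In model* dep, *$\Delta(b)\le e_{\rm dep}(b)+o(r(b)+b^2)$. For every nonrandom sequence $b_n\in[b_n',b_n'']$ there is a joint law of the two sequences, with the given $F$ and $G$, under which*

$$\limsup_{n\to\infty}\frac{\Delta(b_n)-e_{\rm dep}(b_n)}{r(b_n)+b_n^2}=0\quad\text{a.s.}$$

**Proof.** (a) By (2.2), eventually $\omega(Ab)<ab$. Then $F(x)<Ab$ implies $F_n(x)\le\Gamma_n(Ab)<(A+a)b$, and the same argument applies at the right end. So every $x\in\mathcal X(b)$ is admissible. Lemmas 2.2 and 2.3(a) give the first assertion. The second follows from Taylor's formula, since $\bar h_b(x)=\int K(s)g(F(x)-sb)\,ds$ on $\mathcal X(b)$.

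(b) Now $\bar h_b(x)-h(x)=\frac12\kappa b^2g''(F(x))+o(b^2)$ uniformly on $\mathcal X(b)$. Together with (a), this gives the upper bounds in (b) and (c).

For the lower bound fix $\varepsilon\in(0,1)$. Choose finitely many closed intervals in $(0,1)$ such that, for each $t\in[0,1]$, the functions $g$ and $g''$ stay within $\varepsilon^2$ of $g(t)$ and $g''(t)$ on one of them. By the Glivenko-Cantelli theorem, these intervals eventually lie in $F(\mathcal X(b))$. Apply Lemma 2.4(a) to each of them with both signs. Given $b$, let $t$ be a maximizer in $e_{\rm ind}(b)$, and use its interval and the sign of $\kappa g''(t)$. Lemma 2.2 then gives $\Delta(b)\ge e_{\rm ind}(b)-C\varepsilon(r(b)+b^2)$ eventually.

(c) Pass to a subsequence along which maximizers in $e_{\rm dep}(b_n)$ converge to some $t^*$. Let $\varsigma$ be the sign of $\kappa g''(t^*)$, taking either sign if this is zero. Let $I_k\subset(0,1)$ be closed intervals whose endpoints tend to $t^*$.

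Choose $n_k$ from the subsequence, with $n_k$ and $m(n_k)$ increasing so fast that two conditions hold at $n=n_k$. First, the event of Lemma 2.4(b) for $I_k$, $\varsigma$ and $\varepsilon=1/k$ has probability at least $1-2^{-k}$ under some joint law $Q^{(k)}$. Second,

$$\frac{n_{k-1}+m(n_{k-1})}{Nb_n}\le\frac{r(b_n)}k.$$

The second condition can be met because $Nb_nr(b_n)\to\infty$.

Draw independently from $Q^{(1)},Q^{(2)},\dots$. Take $U_i$ for $n_{k-1}<i\le n_k$ and $V_j$ for $m(n_{k-1})<j\le m(n_k)$ from the $k$th draw. Then $X_i=F^{-1}(U_i)$ and $Y_j=F^{-1}(V_j)$ are i.i.d. sequences with laws $F$ and $G$. At $n=n_k$, the process $Z(\cdot,b_n)$ differs from that of the $k$th draw by at most $Cr(b_n)/k$. By the Borel-Cantelli lemma and Lemma 2.2, $\Delta(b_n)\ge e_{\rm dep}(b_n)-o(r(b_n)+b_n^2)$ along $(n_k)$. ∎

**Remark 2.1.**

(i) Part (a) contains (1.2), since under the conditions of (1.2) we have $N\asymp m$ and $\ell(b)\le\log N$. It also gives the exponent $1/2$ for the uniform kernel, and it covers any data-dependent bandwidth in $[b_n',b_n'']$.

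(ii) The condition $Nb/\log N\to\infty$ cannot be relaxed to $Nb/\log N\ge c$. If $b=c\log N/N$, then $r(b)\to c^{-1/2}$. Apply Lemmas 2.2 and 2.4(a) on an interval where $g\ge1/2$. For every large $c$ they give $\liminf\Delta(b)>0$ a.s. in model ind.

We now compare (1.1) with all other estimators. Let $\beta,L>0$ and $k=\lceil\beta\rceil-1$. A function on an interval belongs to $\Sigma(\beta,L)$ if

$$|f^{(k)}(s)-f^{(k)}(t)|\le L|s-t|^{\beta-k}.$$

The probability densities on $[0,1]$ that belong to $\Sigma(\beta,L)$ form a compact subset $\mathcal G(\beta,L)$ of $C[0,1]$.

We use the following result of Leonov (1997, 1999). *Among functions in $\Sigma(\beta,1)$ on $\mathbb R$ with value $1$ at $0$, there is one of least $L^2$ norm, and it has compact support.* Call it $\phi$, and let $[-A,A]$ contain its support. For $\beta\le1$ we have $\phi(u)=(1-|u|^\beta)_+$, and for $\beta>1$ the function $\phi$ is continuously differentiable. In both cases it has bounded variation. The next lemma is the duality inequality of optimal recovery (Donoho (1994)). A proof is included in the Appendix.

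**Lemma 2.5.** *If $f\in\Sigma(\beta,1)$ on $[-A,A]$, then $|\int\phi\,(f-f(0))|\le\int\phi-\|\phi\|^2$. In particular $\int\phi>0$.*

Put $K^*=\phi/\int\phi$. Let $K^0$ be a kernel vanishing outside $[-A,0]$, with zero moments of orders $1,\dots,k$ and $\int|u|^\beta|K^0(u)|\,du\le1/2$. A polynomial kernel on $[-1,0]$, rescaled to a short interval, will do. Define $h_b^*(x)$ by (1.1), using $K^0$ if $F_n(x)<(A+1)b$, using $K^0(-\cdot)$ if $F_n(x)>1-(A+1)b$, and using $K^*$ otherwise. Let

$$b_\bullet(y)=\Big(\frac{2\sigma_\bullet(y)^2\log N}{(2\beta+1)L^2\|\phi\|^2}\Big)^{1/(2\beta+1)},\qquad\psi_\bullet(y)=L\,b_\bullet(y)^\beta.$$

The estimator $h^*_\bullet$ is $h_b^*$ with $b=b_\bullet(\hat G_0)$, where $\hat G_0=\max\{1,\sup_xh^*_{N^{-1/2}}(x)\}$.

**Theorem 2.2.** *Let $\beta,L>0$ and $\varepsilon\in(0,1)$, and consider model $\bullet$.*

(a) *Eventually, uniformly over continuous $F$ and $g\in\mathcal G(\beta,L)$,*

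$$\sup_{x\in\mathbb R}|h^*_\bullet(x)-h(x)|\le(1+\varepsilon)\,\psi_\bullet(\max g).$$

(b) *For every $g_0\in\mathcal G(\beta,L)$ and $\rho>0$,*

$$\lim_{n\to\infty}\ \inf_{\check h}\ \sup_P\ P\Big\{\sup_x|\check h(x)-h(x)|>(1-\varepsilon)\,\psi_\bullet(\max g)\Big\}=1.$$

*The infimum is over all estimators. The supremum is over the laws in the model with $F$ continuous, $g\in\mathcal G(\beta,L)$ and $\|g-g_0\|_\infty\le\rho$.*

**Proof.** Part (b) is proved in the Appendix. For (a), fix $0<c_2<c_1<1$ and let $b\in[N^{-c_1},N^{-c_2}]$. As in the proof of Theorem 2.1(a), eventually every $x$ is admissible for the kernel used at $x$. Moreover, a boundary kernel is used only where $\min(F(x),1-F(x))\le(A+2)b$.

Put $c_\phi=\|\phi\|^2/\int\phi$. Lemma 2.5, applied to $f(u)=g(F(x)-ub)/(Lb^\beta)$, bounds the bias of $K^*$ by $(1-c_\phi)Lb^\beta$. By Taylor's formula, the bias of the boundary kernels is at most $Lb^\beta/2$. Lemmas 2.2 and 2.3 now show that, for each $\eta>0$, eventually, uniformly,

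$$\sup_x|h_b^*-h|\le\max\big\{(1-c_\phi)Lb^\beta+\tau_\bullet(G_0,b),\ \tfrac12Lb^\beta\big\}+\eta\,r(b)\tag{2.4}$$

for all such $b$, where $\tau_\bullet$ refers to $K^*$.

Taking $b=N^{-1/2}$ shows that $\hat G_0/G_0\to1$. Hence $b=b_\bullet(\hat G_0)$ satisfies $b\sim b_\bullet(G_0)$ and $\ell(b)\sim\log N/(2\beta+1)$. For this bandwidth, $\tau_\bullet(G_0,b)\sim c_\phi Lb^\beta$ and $r(b)\le Cb^\beta$. Substitution in (2.4) proves (a). ∎

**Remark 2.2.**

(i) The ratio $\psi_{\rm dep}(G_0)/\psi_{\rm ind}(G_0)$ lies between $1$ and $2^{\beta/(2\beta+1)}$. The upper value is reached when $n=G_0m$. In that case, giving up independence costs exactly as much as discarding half of each sample.

(ii) The estimator uses $\beta$, $L$ and the model, but not $F$ or $G_0$. Smoothness is measured on the grade scale, so our classes differ from those of Holzmann and Meister (2026).

(iii) Model dep contains all couplings of the two sequences. We do not claim that its worst case is attained by i.i.d. pairs $(X_i,Y_i)$.

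## 3. Applications

The Gini separation measure of $F$ and $G$ is $J=\frac12E|h(X_1)-h(X_2)|$. For a symmetric kernel put

$$k_b(u,v)=K_b(u-v)+K_b(u+v)+K_b(u+v-2),\qquad\hat g(u)=\int k_b(u,v)\,dR(v),$$

where $R$ is the empirical measure of $F_n(Y_1),\dots,F_n(Y_m)$. Then $\hat g\circ F_n$ is the reflected version of (1.1). Gijbels and Mielniczuk (1995) introduced

$$\hat J=\frac1{2n^2}\sum_{i,j}\big|\hat g(F_n(X_i))-\hat g(F_n(X_j))\big|.$$

They proved the rate (1.2) for it and asked whether it has the parametric rate $(\log m/m)^{1/2}$. The answer depends on $g$. The positive part uses a margin condition of the kind employed by Audibert and Tsybakov (2007) in classification and by Clémençon and Robbiano (2011) in ranking.

**Theorem 3.1.** *Let $K$ be a symmetric kernel and let $g''$ be bounded on $[0,1]$.*

(a) *Suppose that $g$ is piecewise monotone, with finitely many pieces. Suppose also that, for some $\alpha>1/2$, $P\{|h(X_1)-h(X_2)|\le\delta\}\le C\delta^\alpha$ for all $\delta>0$. If $b=N^{-1/3}$, then in model* dep

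$$|\hat J-J|=O\big((\log\log N/N)^{1/2}\big)\quad\text{a.s.}$$

(b) *Let $F=G$ and $b=N^{-c}$ with $0<c<1$. Then in model* ind, *for every $\varepsilon_n\downarrow0$,*

$$P\{|\hat J-J|\ge\varepsilon_n(Nb)^{-1/2}\}\to1.$$

The two additional conditions on $g$ in (a) hold, for example, when $g'$ has no zero on $[0,1]$.

**Proof.** (a) Let $I\subset[0,1]$ be an interval with endpoints $c_1\le c_2$. Then $R(I)=H_m(I')$ for an interval $I'$ whose endpoints $q_i$ satisfy $0\le\Gamma_n(q_i)-c_i\le1/n$; see (A.2). Thus $|q_i-c_i|\le2\omega(1)$. If $|I|\le2Ab$, then eventually $|I'|\le4Ab$ and $\big||I'|-|I|\big|\le2\omega(4Ab)$. Since $g$ is Lipschitz, (2.1) gives eventually

$$\sup_I|(R-H)(I)|\le Cr(1),\qquad\sup_{|I|\le2Ab}|(R-H)(I)|\le Cb\,r(b).\tag{3.1}$$

Here $r(1)=(\log\log N/N)^{1/2}$.

Let $g_b(u)=\int k_b(u,v)\,dH(v)$. This is the convolution of $K_b$ with the reflected extension of $g$. Hence $g_b-g$ is $O(b)$ on $[0,1]$ and $O(b^2)$ on $[Ab,1-Ab]$, so $\int_0^1|g_b-g|=O(b^2)$. On $[0,1]$ the function $k_b(u,\cdot)$ has variation $O(1/b)$ and vanishes outside $[u-Ab,u+Ab]$. So (3.1) yields

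$$\delta_n:=\|\hat g-g\|_\infty=O(r(b)+b)=O\big(N^{-1/3}(\log N)^{1/2}\big).$$

Write $J(f)=\frac12\int_0^1\!\int_0^1|f(u)-f(v)|\,du\,dv$, so that $J=J(g)$. Since $\hat J$ is a Riemann sum for $J(\hat g)$ and $\hat g$ has variation $O(1/b)$, we have $\hat J-J(\hat g)=O(1/(nb))$. Put $W(u)=\int_0^1\operatorname{sgn}(g(u)-g(v))\,dv$. The inequality

$$0\le|x+z|-|x|-z\operatorname{sgn}x\le2|z|\,1\{|x|\le|z|\}$$

and the margin condition give

$$J(\hat g)-J(g)=\int_0^1W(\hat g-g)+O(\delta_n^{1+\alpha})=\int W_b\,d(R-H)+O(b^2+\delta_n^{1+\alpha}),$$

where $W_b(v)=\int_0^1k_b(u,v)W(u)\,du$.

The function $W$ is a bounded nondecreasing function of $g$, so it has bounded variation. As $W_b$ is the convolution of $K_b$ with the reflected extension of $W$, its supremum and variation are bounded uniformly in $b$. By (3.1), $\int W_b\,d(R-H)=O(r(1))$. All the other terms are $o(N^{-1/2})$, because $\alpha>1/2$.

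(b) Here $g\equiv1$ and $J=0$. By (2.1), the right side of (2.3) is

$$O\big((r(b)\log N)^{1/2}(Nb)^{-1/2}\big)=o\big((Nb)^{-1/2}\big).$$

With probability tending to one, $X_1$ and $X_2$ lie in $\mathcal X(b)$, where $\hat g\circ F_n=\hat h_b$ and $\bar h_b=1$.

Given $U_1$ and $U_2$, the difference $Z(U_1,b)-Z(U_2,b)$ is, up to $O(1/(nb))$, a sum of independent centred terms. They are bounded by $C/(Nb)$, and their total variance is asymptotic to $2\|K\|^2(1/m+1/n)/b$. By Lindeberg's theorem,

$$P\big\{|\hat g(F_n(X_1))-\hat g(F_n(X_2))|\le4\varepsilon_n(Nb)^{-1/2}\big\}\to0.$$

By exchangeability and Markov's inequality, with probability tending to one at least half of the $n^2$ terms in $\hat J$ exceed $4\varepsilon_n(Nb)^{-1/2}$. ∎

## Appendix

Write $K$ as the difference of its positive and negative variations, and write each of these as the integral of the indicators of its upper level sets. This gives, at every $u$,

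$$K(u)=\int1_S(u)\,\mu(dS).\tag{A.1}$$

Here $S$ ranges over the half-lines $(s,\infty)$ and $[s,\infty)$ with $s\in[A_1,A_2]$. The signed measure $\mu$ has total mass zero and total variation at most $\operatorname{Var}(K)$.

**Proof of Lemma 2.2.** For $c\in[0,1]$, the sets $\{v\in[0,1]:\Gamma_n(v)<c\}$ and $\{v\in[0,1]:\Gamma_n(v)\le c\}$ are initial segments of $[0,1]$. Let $q$ be the right endpoint of either one, with $q=0$ if it is empty. Then $\Gamma_n(q-)\le c\le\Gamma_n(q)$, so

$$0\le\Gamma_n(q)-c\le1/n.\tag{A.2}$$

Let $t=F(x)$. For a half-line $S$ with endpoint $s$, put

$$I_S=\{v\in[0,1]:(\Gamma_n(t)-\Gamma_n(v))/b\in S\},\qquad I_S^0=\{v\in[0,1]:(t-v)/b\in S\}.$$

By (A.1), $b\hat h_b(x)=\int H_m(I_S)\,\mu(dS)$. By admissibility, $I_S^0$ has right endpoint $p=t-sb$, and the right endpoint $q$ of $I_S$ satisfies (A.2) with $c=\Gamma_n(t)-sb$. With $a_n=\Gamma_n-\Gamma$, this reads

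$$q-p=a_n(t)-a_n(q)+\vartheta/n,\qquad0\le\vartheta\le1.\tag{A.3}$$

If $|q-t|>2Ab$, then

$$2Ab-\omega(2Ab)\le|\Gamma_n(q)-\Gamma_n(t)|\le Ab+1/n\le Ab+\omega(2Ab),$$

which contradicts $d<Ab$. So $|q-t|\le2Ab$, and (A.3) gives $|q-p|\le d$. Consequently

$$|H_m(I_S)-H_m(I_S^0)-g(t)(q-p)|\le\omega(d)+d\,w_g(2Ab).$$

Using (A.3) once more,

$$|q-p-a_n(t)+(\Gamma_n-\Gamma)(I_S^0)|\le2\omega(d).$$

Combine these two inequalities and integrate with respect to $\mu$. The term $a_n(t)$ disappears because $\mu$ has mass zero. This proves (2.3).

For $b\in B_1(\Lambda)$ and large $\Lambda$, (2.2) gives $d\le Cb\,r(b)\le C\Lambda^{-1/2}b<Ab$. A second use of (2.2) bounds the right side of (2.3) by $C\{\Lambda^{-1/4}+w_g(2A/\Lambda)\}r(b)$. ∎

**Two reductions.** In the proofs of Lemmas 2.3 and 2.4 we fix a small $\eta\in(0,1)$, put $\gamma=1+\eta$, and then take $\Lambda$ large. Errors of size $C\eta^{1/2}r(b)$, with $C$ independent of $\eta$ and $\Lambda$, are harmless.

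(R1) By (A.1), each of the two integrals in $Z$ is at most $\operatorname{Var}(K)/b$ times the oscillation of its own empirical measure over intervals of length at most $2Ab$. In particular $|Z|\le Cr(b)$ eventually. If one sample size exceeds $N/\eta$, Lemma 2.1 bounds its term by $C\eta^{1/2}r(b)$. We may then delete that term and treat that size as infinite in $\sigma_\bullet$. Thus we may assume that either $\max(n,m)\le N/\eta$ or only one sample is present.

(R2) Moving $t$ and $b$ by at most $2\eta b$ moves each endpoint $t-sb$ by at most $C\eta b$. By (A.1), (2.2) and the continuity of $g$, this changes $Z(t,b)$ by at most $C\eta^{1/2}r(b)$. The same is true of $\tau_\bullet(g(t),b)$. Thus we may restrict $b$ to powers of $1/\gamma$ and, when convenient, $t$ to multiples of $\eta b$.

**Proof of Lemma 2.3.** Make both reductions. Group the pairs $(n,m)$ into blocks $\gamma^i\le n<\gamma^{i+1}$, $\gamma^j\le m<\gamma^{j+1}$, where one index may be infinite. Let $l=\min(i,j)$ and $N'=\gamma^l$. By (R1), the number of blocks with a given $l$ is bounded in terms of $\eta$.

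Fix a block and a grid point $(t,b)$ with $\Lambda\log N'/(2N')\le b\le2/\Lambda$. Put

$$y=g(t)+\eta,\qquad s_1=(y\gamma^{-j})^{1/2},\qquad s_2=y\gamma^{-i/2}.$$

Let $T_p^V$ and $T_p^U$ be the centred partial sums of the variables $K((t-V_\cdot)/b)$ and $K((t-U_\cdot)/b)$. Their summands are bounded by $2\|K\|_\infty$, and have variances at most $yb\|K\|^2$ and $b\|K\|^2$ respectively. Throughout the block $bZ(t,b)\le\xi_1+\xi_2$, where

$$\xi_1=\gamma^{-j}\max_{0\le p<\gamma^{j+1}}T_p^V,\qquad\xi_2=y\gamma^{-i}\max_{0\le p<\gamma^{i+1}}(-T_p^U).$$

A term with infinite index is omitted.

A centred variable $W$ with $|W|\le c$ satisfies $Ee^{\lambda W}\le\exp(\lambda^2e^{\lambda c}EW^2/2)$ for $\lambda>0$. Together with Doob's $L^2$ inequality for the exponential submartingales, this gives

$$Ee^{\lambda\xi_q}\le4\exp(\gamma^2\lambda^2s_q^2b\|K\|^2/2),\qquad q=1,2,\quad0<\lambda\le c_\eta N'.$$

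In model ind, multiply the two bounds and put $s=(s_1^2+s_2^2)^{1/2}$. In model dep, put $s=s_1+s_2$ and use Hölder's inequality with exponents $s/s_1$ and $s/s_2$. When both samples are present, these exponents are bounded in terms of $\eta$. After decreasing $c_\eta$, both cases give

$$Ee^{\lambda(\xi_1+\xi_2)}\le16\exp(\gamma^2\lambda^2s^2b\|K\|^2/2),\qquad0<\lambda\le c_\eta N'.$$

Let $\ell'=\log(1/b)+\log\log N'$ and $0<z\le2\ell'$. Then $z\le4N'b/\Lambda$ and $s\ge\eta N'^{-1/2}$. So $\lambda=(2z/b)^{1/2}/(\gamma s\|K\|)$ is allowed for large $\Lambda$, and

$$P\{\xi_1+\xi_2>\gamma s\|K\|(2bz)^{1/2}\}\le16e^{-z}.\tag{A.4}$$

The same argument applies to $-Z$.

For (a), take $z=\gamma\ell'$. The bound (A.4) becomes $16\,b^\gamma(l\log\gamma)^{-\gamma}$. This is summable over the at most $2/(\eta b)$ values of $t$, the geometric grid of $b$, and the blocks. Outside the exceptional events,

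$$|Z(t,b)|\le\gamma^2\tau_\bullet(g(t)+\eta,b)\le\tau_\bullet(g(t),b)+C\eta^{1/2}r(b).$$

For (b), take $z=\eta\ell'$. Outside the exceptional events, $|Z|\le C\eta^{1/2}r(b)$. Each such event has probability at most $16b^\eta$. There are at most $C/\eta$ values of $t$, and $b\le2(l\log\gamma)^{-\Lambda}$. The total for a given $l$ is therefore $O(l^{-\eta\Lambda})$, which is summable when $\Lambda>1/\eta$.

None of these probability bounds depends on the particular law, which gives the uniformity. ∎

The lower bounds rest on the following standard change of measure.

**Lemma A.1.** *Let $P_\nu$ be the law of a Poisson process $\Pi$ with finite intensity measure $\nu$. For bounded $f$ put $v^2=\int f^2\,d\nu$ and $W=\int f\,d(\Pi-\nu)$.*

(a) *On an event of $P_\nu$-probability at least $3/4$, both densities $dP_{e^{\pm f}\nu}/dP_\nu$ are at least $\exp(-2v-e^{\|f\|_\infty}v^2/2)$.*

(b) *For each $\eta\in(0,1)$ there is $\delta>0$ such that $P_\nu\{W\ge zv\}\ge\exp(-(1+\eta)z^2/2)$ whenever $1/\delta\le z\le\delta v/\|f\|_\infty$.*

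**Proof.** The densities equal $\exp\{\pm W-\int(e^{\pm f}-1\mp f)\,d\nu\}$, and $P_\nu\{|W|\le2v\}\ge3/4$. This proves (a).

For (b), let $\lambda=(1+\eta/4)z/v$ and $\nu'=e^{\lambda f}\nu$, so that $\|\lambda f\|_\infty\le2\delta$. Under $P_{\nu'}$ the variable $W$ has mean at least $e^{-2\delta}\lambda v^2$ and variance at most $e^{2\delta}v^2$. For small $\delta$, Chebyshev's inequality gives $P_{\nu'}\{W\ge zv\}\ge3/4$. Apply (a) to $\nu'$ and $\lambda f$. With $v'=e^\delta(1+\eta/4)z$, we get

$$P_\nu\{W\ge zv\}\ge\tfrac12\exp(-2v'-e^{2\delta}v'^2/2).$$

This suffices for small $\delta$. ∎

We also use two classical constructions.

(C1) Let $P_1,P_2,\mu_1,\mu_2$ be probability measures with $P_i\ge\alpha\mu_i$, where $0<\alpha<1$. Then

$$\alpha\,\mu_1\otimes\mu_2+(1-\alpha)^{-1}(P_1-\alpha\mu_1)\otimes(P_2-\alpha\mu_2)$$

has marginals $P_1$ and $P_2$ and dominates $\alpha\,\mu_1\otimes\mu_2$.

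(C2) Take a Poisson process whose intensity is a multiple of a probability law. List its points in random order, and continue with fresh independent draws from that law. The result is an i.i.d. sequence. Applied separately to two independent processes, this produces independent sequences.

**Proof of Lemma 2.4.** If $g$ vanishes on $I$, then $Z=0$ at the midpoint of $I$ for small $b$, and the events occur. Otherwise we shrink $I$ so that $y>0$.

Choose $M\asymp1/b$ points $t_j$ with disjoint windows $[t_j-Ab,t_j+Ab]\subset I$. Replace $mH_m$ and $n\Gamma_n$ by Poisson processes with intensities $mH$ and $n\Gamma$, and let $Z_j^*$ be the resulting version of $Z(t_j,b)$. It depends only on the points in the $j$th window. Put $z=(1-\eta)(2\log(1/b))^{1/2}$. Then $\exp(-(1+\eta)z^2/2)\ge b^{1-\eta}$. Also, for $b\le2(\log N)^{-2/\eta}$ and large $N$,

$$z\,\sigma_\bullet(y)\|K\|b^{-1/2}\ge\tau_\bullet(y,b)-C\eta\,r(b).\tag{A.5}$$

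(a) Use (R1), restrict $b$ to the grid of (R2), and take the two processes independent. Together they form one Poisson process on two copies of $[0,1]$. The variable $\varsigma Z_j^*$ has the form $W$ of Lemma A.1, with

$$v\ge\sigma_{\rm ind}(y)\|K\|b^{-1/2},\qquad\|f\|_\infty\le C/(Nb).$$

So $z\|f\|_\infty/v\le C\Lambda^{-1/2}$, and Lemma A.1(b) applies for large $\Lambda$. The windows are independent. Hence the probability that no $\varsigma Z_j^*$ reaches the left side of (A.5) is at most

$$\exp(-Mb^{1-\eta})\le\exp(-c(\log N)^2),$$

provided $\Lambda\ge2/\eta$.

Conditioning the processes to have exactly $m$ and $n$ points recovers the samples. By Stirling's formula and (R1), this multiplies the probability by $O(N)$. For each $N$ there are $O(N)$ pairs of sizes and $O(\log N)$ grid bandwidths. The Borel-Cantelli lemma proves (a).

(b) Let $b=b_n$. Apply Lemma A.1(b) separately to the two terms of $\varsigma Z_j^*$. The $V$-term is at least $z\|K\|(y/(mb))^{1/2}$ with probability at least $\alpha=b^{1-\eta}$. The $U$-term is at least $z\|K\|y(nb)^{-1/2}$ with probability at least $\alpha$.

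In each window, couple the two processes by (C1), with $\mu_1$ and $\mu_2$ their laws conditioned on these two events. Do this independently in different windows, and keep the processes independent elsewhere. Each process is still Poisson. With probability at least $1-e^{-M\alpha}\to1$, both events occur in some window. In that window $\varsigma Z_j^*$ reaches the left side of (A.5) for $\bullet={\rm dep}$.

Define $Q_n$ by (C2). With probability at least $1-b$, the number of points of the $U$-process is within $(n/b)^{1/2}$ of $n$. Among the $U_i$ with $|i-n|\le(n/b)^{1/2}$, the number falling in a given window is binomial with mean $\lambda\le C(nb)^{1/2}$. It exceeds $2\lambda+2\log(1/b)$ with probability at most $b^2$. The same reasoning applies to the $V$-process. Hence, with probability tending to one,

$$\max_j|Z(t_j,b)-Z_j^*|\le C\{(Nb)^{-1/2}+\log(1/b)/(Nb)\}=o(r(b)).\qquad∎$$

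**Proof of Lemma 2.5.** For $0<c<1$ put $f_1=1\pm c(f-f(0))$. Extend $f_1$ to $\mathbb R$ by keeping $f_1^{(k)}$ constant on each side of $[-A,A]$. Then $f_1\in\Sigma(\beta,c)$ and $f_1^{(j)}(u)=O(1+|u|^{k-j})$ for $j\le k$.

Let $\zeta$ be smooth and compactly supported, with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. By Leibniz's rule, $f_2=f_1\zeta(\cdot/R)$ belongs to $\Sigma(\beta,c+O(R^{k-\beta}))$. For large $R$ it therefore lies in the convex set on which $\phi$ minimizes the norm, and it equals $f_1$ on $[-A,A]$. Hence $\int\phi f_1=\int\phi f_2\ge\|\phi\|^2$. Now let $c\to1$. ∎

**Proof of Theorem 2.2(b).**

*Step 1: a base density.* Let $I\subset[0,1]$ be a short closed interval containing a maximum point of $g_0$, and put $\pi(t)=t-|I\cap[0,t]|$. Define $f$ by $f^{(k)}=g_0^{(k)}\circ\pi$ and $f^{(j)}(0)=g_0^{(j)}(0)$ for $j<k$. Then $f\in\Sigma(\beta,L)$, the derivative $f^{(k)}$ is constant on $I$, and $\|f-g_0\|_\infty\le L|I|^{\beta-k}$.

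Put $g_1=(1-\zeta)f+c$, where $c$ makes the integral one. Choose first $\zeta>0$ and then $|I|$ small. Then $g_1$ is strictly positive and belongs to $\mathcal G(\beta,(1-\zeta)L)$, and

$$\|g_1-g_0\|_\infty\le\rho/2,\qquad y:=\min_Ig_1\ge\max g_0-\rho.$$

We may take $\rho$ as small as we like, and $\psi_\bullet(y')/\psi_\bullet(y)\to1$ uniformly in $n,m$ as $y'/y\to1$. So it suffices to prove the assertion with threshold $(1-4\eta)\psi$ for each small $\eta>0$, where $b=b_\bullet(y)$ and $\psi=Lb^\beta$.

*Step 2: the perturbations.* Put $\chi(u)=(1-2\eta)\{\phi(u)-R^{-1}\phi(u/R)\}$. For a large fixed $R$,

$$\chi\in\Sigma(\beta,1),\qquad\int\chi=0,\qquad\chi(0)\ge1-3\eta,\qquad\|\chi\|\le(1-\eta)\|\phi\|.$$

Choose $D>2RA$ with $(D-2RA)^{\beta-k}\ge2\|\chi^{(k)}\|_\infty$. In the middle third of $I$ take $M\asymp1/b$ disjoint intervals $C_j$ of length $Db$, with centres $t_j$. For $\theta\in\{-1,1\}^M$ put

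$$p_j(t)=\psi\,\chi((t-t_j)/b),\qquad p_\theta=\sum_j\theta_jp_j,\qquad g_\theta=g_1+p_\theta.$$

The choice of $D$ ensures that $p_\theta\in\Sigma(\beta,L)$.

We check the Hölder condition for $g_\theta$ at two points. If both lie in $I$, only $p_\theta$ contributes. If neither lies in the middle third of $I$, only $g_1$ contributes. Otherwise the points are at least $|I|/3$ apart, and the slack $\zeta L$ absorbs $\|p_\theta^{(k)}\|_\infty=o(1)$. So, for large $n$, $g_\theta\in\mathcal G(\beta,L)$ and $\|g_\theta-g_0\|_\infty\le\rho$.

*Step 3: dividing the perturbation between $F$ and $G$.* For a weight $w\in[0,1]$, chosen below, define distribution functions on $[0,1]$ by

$$\int_0^{F_\theta(x)}(g_1+wp_\theta)=\int_0^xg_1,\qquad G_\theta(x)=\int_0^{F_\theta(x)}g_\theta.$$

The pair $(F_\theta,G_\theta)$ has grade density $g_\theta$. Since $\int p_j=0$, the map $F_\theta$ is the identity outside the $C_j$, and on $C_j$ it depends only on $\theta_j$. Moreover $|F_\theta(x)-x|\le Cw\psi b$. Differentiation gives

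$$F_\theta'(x)=\frac{g_1(x)}{(g_1+wp_\theta)(F_\theta(x))},\qquad\frac{G_\theta'(x)}{g_1(x)}=1+\frac{(1-w)\,p_\theta(F_\theta(x))}{(g_1+wp_\theta)(F_\theta(x))}.$$

Now $g_1$ is a polynomial on $I$ and $\chi$ is uniformly continuous. Hence, uniformly in $w$, $j$ and $x\in C_j$,

$$\begin{aligned}\log F_\theta'(x)&=-w\{\theta_jp_j(x)/g_1(t_j)+o(\psi)\},\\ \log\big(G_\theta'(x)/g_1(x)\big)&=(1-w)\{\theta_jp_j(x)/g_1(t_j)+o(\psi)\}.\end{aligned}\tag{A.6}$$

Also, $h_\theta=g_\theta\circ F_\theta$ satisfies $h_\theta(t_j)=g_1(t_j)+\theta_j\chi(0)\psi+o(\psi)$. So for large $n$,

$$\sup|\check h-h_\theta|\le(1-4\eta)\psi\quad\Longrightarrow\quad\theta_j=\operatorname{sgn}\big(\check h(t_j)-g_1(t_j)\big)\ \text{ for all }j.\tag{A.7}$$

*Step 4: the signs cannot all be recovered.* Consider Poisson processes with intensities $(n+n^{2/3})F_\theta'$ and $(m+m^{2/3})G_\theta'$. On $C_j$, the two possible intensities of each process have the form $e^{\pm f}\nu$, where $\nu$ is their geometric mean and $\|f\|_\infty\to0$. Put $s_X=yn^{-1/2}$ and $s_Y=(y/m)^{1/2}$. By (A.6) and $g_1(t_j)\ge y$, the corresponding values of $\int f^2\,d\nu$ satisfy

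$$v_X^2\le(1+o(1))\frac{w^2\|p_j\|^2}{s_X^2},\qquad v_Y^2\le(1+o(1))\frac{(1-w)^2\|p_j\|^2}{s_Y^2}.$$

By the definition of $b$,

$$\frac{\|p_j\|^2}{2\sigma_\bullet(y)^2}\le(1-\eta)^2\frac{\log N}{2\beta+1}.$$

Put $\alpha=N^{-(1-\eta)/(2\beta+1)}$. Since $M\asymp(N/\log N)^{1/(2\beta+1)}$, we have $M\alpha\to\infty$.

In model ind, take the processes independent and let $w=s_X^2/\sigma_{\rm ind}(y)^2$. Then

$$v_X^2+v_Y^2\le(1+o(1))\|p_j\|^2/\sigma_{\rm ind}(y)^2.$$

Apply Lemma A.1(a) to the combined process. For large $n$, the two laws of the data in $C_j$, corresponding to $\theta_j=\pm1$, dominate a common measure of mass $\alpha$.

In model dep, let $w=s_X/\sigma_{\rm dep}(y)$. Then

$$\max(v_X^2,v_Y^2)\le(1+o(1))\|p_j\|^2/\sigma_{\rm dep}(y)^2.$$

By Lemma A.1(a), there are probability measures $\mu_X$ and $\mu_Y$ such that both laws of the $X$-process on $C_j$ dominate $\alpha\mu_X$, and both laws of the $Y$-process dominate $\alpha\mu_Y$. For each value of $\theta_j$, couple the processes on $C_j$ by (C1). The two joint laws then dominate the same measure $\alpha\,\mu_X\otimes\mu_Y$. Do this independently for different $j$, and keep the processes independent outside the $C_j$. Each process remains Poisson.

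Now let $\theta$ be uniformly distributed. In either model, the pairs formed by $\theta_j$ and the data in $C_j$ are independent, and the remaining data are independent of them. The best probability of guessing $\theta$ is therefore the product of the best probabilities of guessing each $\theta_j$. It is at most $(1-\alpha/2)^M\to0$, also for randomized rules.

Finally, form the two sequences by (C2). For each $\theta$ their joint law belongs to the model. With probability $1-o(1)$, uniformly in $\theta$, the processes have at least $n$ and $m$ points. The observed samples are then obtained from the Poisson data by a randomization that does not involve $\theta$. So the probability of the left side of (A.7), averaged over $\theta$, tends to zero uniformly in $\check h$. This proves the assertion. ∎
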